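# Active Learning of Clusterings with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pairwise similarity labels are needed to come within $\varepsilon$ of the best error $\nu$ in a class of clusterings, with no assumption on the labels or on the number of clusters. For the cuts of a hierarchy, the minimax answer is $\Theta(\nu/\varepsilon^2+1/\varepsilon)$. It has no logarithmic factors and no dependence on the size of the tree, and it is attained in near-linear time. We then allow clusters from an arbitrary family, where single clusters have VC dimension $d$. Passive learning takes $\widetilde\Theta(d/\varepsilon^2)$ labels, with or without noise. For fixed $d$, active learning takes $\widetilde\Theta(\nu/\varepsilon^2+\mathrm{Del}(1/\varepsilon))$ labels, where $\mathrm{Del}(N)$ is the largest number of edges in a Delaunay graph of the family on $N$ items. This determines which cluster shapes benefit from interaction, and by how much.

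## 1 Introduction

Human feedback on a clustering is often collected by asking whether two items belong together. The answers are expensive, and they seldom agree with any clustering the learner can produce. The natural goal is to compete with the best available clustering while asking few questions.

Vitale, Rajagopalan and Gentile [16] posed this problem for the cuts of a hierarchy on $n$ items. With arbitrary labels and uniformly weighted pairs, their algorithm competes with cuts of at most $K$ clusters using
$$\widetilde O\big(K^2\log n\,(\nu/\varepsilon^2+1/\varepsilon)\big)$$
queries. Their experiments suggest that $K$ is not the relevant parameter. On one tree the best cut has 4679 clusters, yet 2000 random labels come within 0.03 percentage points of its error. We determine what the cost does depend on, first for hierarchies and then for general cluster shapes.

**Our contribution.** In Section 3 we flatten any hierarchy with $O(\nu/\varepsilon^2+1/\varepsilon)$ queries and prove a matching lower bound. The whole factor $K^2\log n$ can thus be removed, together with the hidden logarithms.

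In Section 4 we give a selective sampler for an arbitrary class of clusterings. It asks for $\widetilde O(d\nu/\varepsilon^2+d\kappa/\varepsilon)$ labels, where $\kappa$ measures how much the small candidate clusters overlap. This is optimal in all four parameters, up to logarithms.

In Section 5 we characterize the label complexity of each type of cluster through an extremal quantity. Without noise, for example, discs in the plane need about $1/\varepsilon$ queries. Axis-parallel rectangles need about $1/\varepsilon^2$, as many as passive learning.

**Related work.** A clustering is a classifier on pairs, so general active learning theory applies. For a class of VC dimension $D$ and star number $\mathfrak s$ [10], Hanneke [9] obtains $O(D\nu^2/\varepsilon^2)+\widetilde O(D\min\{\mathfrak s,1/\varepsilon\})$ queries, with a leading term that is optimal over arbitrary distributions. For the cuts of a complete binary tree, both parameters remain of order $1/\varepsilon$ even after clusters with fewer than $\varepsilon n$ items are discarded. The result is $\widetilde O(\nu^2/\varepsilon^3+1/\varepsilon^2)$. Our bound is polynomially smaller for every $\nu$, and smaller by a factor $1/\varepsilon$ for constant $\nu$. The general bound can still be better when only very few clusters are allowed.

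Livni and Mansour [14] and Coregliano and Malliaris [5] show that the VC dimension of the slices of a relation controls how many *items* must be sampled. This already gives a bound free of $K$, but labeling all pairs of the sample costs $O(d^2/\varepsilon^4)$. Kushagra, Ben-David and Ilyas [13] choose among prunings of several trees, with bounds in terms of the VC dimension on pairs. For the class of all clusterings, the cost grows with $n$ [1, 3, 7].

We borrow several tools. Section 3 uses the scheme of Ailon, Begleiter and Ezra [1], which repeatedly estimates losses relative to a current solution and samples more densely near it. Our part is the sampling rule for trees and its dimension-free analysis. Section 4 uses importance weighting [2], a doubly robust estimator [6], and per-hypothesis variance constraints as in [12]. It shares with [9] the aim of spending labels where the noise is. Section 5 uses arguments of Clarkson and Shor [4] and Pyber [15].

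## 2 Preliminaries and learning models

Let $L$ be a set of $n$ items, and put $\mu(S)=|S|/n$ for $S\subseteq L$. We write $S^{(2)}$ for the set of ordered pairs of distinct items of $S$. A *clustering* $\mathcal C$ is a partition of $L$. We set $\sigma_{\mathcal C}(x,y)=1$ if $x$ and $y$ share a cluster, and $-1$ otherwise. In a rooted tree with leaves $L$, we identify each node with its set of leaves. A *cut* is a clustering made of nodes.

**Noise model.** The ground truth $\Sigma=[\sigma(x,y)]$ is any symmetric $\pm1$ matrix with unit diagonal. A query reveals one entry.

**Error measure.** Throughout, $z$ is uniform on $L^2$. As in [16], we use the normalized Hamming, or Rand, error $\mathrm{err}(\mathcal C)=\mathbb P(\sigma_{\mathcal C}(z)\ne\sigma(z))$. Define the *gain* of a cluster by $G(S)=\mathbb E[\sigma(z)\mathbf 1\{z\in S^{(2)}\}]$. Then
$$\mathrm{err}(\mathcal C)=\mathrm{err}(\text{all singletons})-\sum_{S\in\mathcal C}G(S),\qquad |G(S)|\le\mu(S)^2.\tag{1}$$

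Some restriction on the distribution of pairs is necessary for bounds free of $K$ and $n$. If pairs were drawn only among the sibling leaves of a complete binary tree, small constant error would require $\Omega(n)$ queries.

**Learning models.** The learner knows $L$ and a class $\mathcal H$ of clusterings. The *best error* is $\nu=\min_{\mathcal C\in\mathcal H}\mathrm{err}(\mathcal C)$, and the *excess risk* of an output $\widehat{\mathcal C}$ is $\mathrm{err}(\widehat{\mathcal C})-\nu$. A *passive* learner receives the labels of independent uniform pairs. A *selective sampler* sees such pairs and chooses which labels to request. An *active* learner may query any pair.

An algorithm is *$(\varepsilon,\nu)$-accurate* if its expected excess risk is at most $\varepsilon$ on every $\Sigma$ whose best error is at most $\nu$. Its *cost* is its largest expected number of queries on these matrices. Our algorithms output members of $\mathcal H$, while our lower bounds allow any clustering as output. In all theorems $0<\varepsilon\le1/128$ and $0\le\nu\le1$, and implied constants are absolute.

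## 3 Flattening a hierarchy in the non-realizable case

We first explain why the number of clusters should not matter. From $m$ random pairs, $G(S)$ can be estimated to within about $\mu(S)/\sqrt m$. The clusters of a partition are disjoint, so these errors add up to $1/\sqrt m$, however many clusters there are. We need this accuracy for all cuts at once, and we need to improve on it when $\nu$ is small.

For an internal node $v$, let $Z_v$ be the set of pairs whose lowest common ancestor is $v$. Put $w_v=\mathbb P(z\in Z_v)$ and $g_v=\mathbb E[\sigma(z)\mathbf 1\{z\in Z_v\}]$, so that $G(S)=\sum_{v\subseteq S}g_v$ for each node $S$.

Call two nodes *close* if one contains the other and the smaller has more than half the items of the larger. Given a reference cut $\mathcal C_0$, the *thickness* of an internal node $v$ is
$$
t(v)=\begin{cases}
\mu(v)-\mu(A)&\text{(a) if } v\supsetneq A\in\mathcal C_0\text{ and } v \text{ is close to } A,\\
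\mu(A)-\mu(v')&\text{(b) if } v\subseteq A\in\mathcal C_0\text{ and a child } v' \text{ of } v \text{ is close to } A,\\
\mu(v)&\text{(c) otherwise.}
\end{cases}
$$
The sets $A$ and $v'$ are unique when they exist, and $0<t(v)\le\mu(v)$. A node is thin if it is small, or if a slight change of a reference cluster decides its pairs.

**TS (Thickness Sampling):** The basic step, $\mathrm{Refine}(\mathcal C_0,q,\rho)$, uses the decreasing function
$$\lambda(t)=\frac qt\,\min\{t/\rho,\ \rho/t\}^{1/4}.$$
Independently for each internal node $v$, it queries a Poisson number of independent uniform pairs of $Z_v$, with mean $w_v\lambda(t(v))$. Let $\widehat g_v$ be the sum of their labels divided by $\lambda(t(v))$. The step returns a cut maximizing $\sum_{S\in\mathcal C}\sum_{v\subseteq S}\widehat g_v$.

Let $B$ be the absolute constant of Lemma 3 in Appendix A. Given an integer $q\ge2$, TS proceeds as follows.

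1. Coarsen the tree. Keep the root, the leaves, and every internal node $v$ such that $\lfloor q\mu(v)\rfloor>\lfloor q\mu(v')\rfloor$ for all its children $v'$.
2. Start from any cut $\mathcal C_0$ of the new tree. For $j=1,\dots,J=\lceil\log_2q\rceil$, let $\mathcal C_j=\mathrm{Refine}(\mathcal C_{j-1},16B^22^j,2^{-j})$.
3. Query $q$ uniform pairs, and let $F$ be the number of mistakes of $\mathcal C_J$ on them. Return $\mathrm{Refine}(\mathcal C_J,256q,(F+1)/q)$.

The next theorem is proved in Appendix A.

**Theorem 1.** *For every binary tree with $n$ leaves, every $\Sigma$ and every $q\ge2$, TS makes $O(q)$ queries in expectation and returns a cut with*
$$\mathbb E\,\mathrm{err}(\widehat{\mathcal C})\le\nu+O\big(\sqrt{\nu/q}+1/q\big).$$
*It does not need to know $\nu$, and its expected running time is $O(n+q\log q)$. Conversely, an algorithm that is $(\varepsilon,\nu)$-accurate on all binary trees has worst-case cost $\Omega(\nu/\varepsilon^2+1/\varepsilon)$.*

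The term $\sqrt{\nu/q}$ is also the sampling error in evaluating a *single* clustering of error $\nu$ from $q$ random pairs. In this sense, choosing among exponentially many cuts costs only a constant factor more than evaluating one.

## 4 Selective sampling for arbitrary classes of clusterings

Now let $\mathcal H$ be arbitrary. Let $\mathcal S$ be a family containing every non-singleton cluster used by $\mathcal H$, and suppose its VC dimension is at most $d$, with $d\ge1$. For a pair $z$, let
$$s(z)=\min\{\mu(S):S\in\mathcal S,\ z\in S^{(2)}\},$$
with $\min\emptyset=\infty$. The *overlap* of $\mathcal S$ is
$$\kappa(\varepsilon)=\max\Big\{1,\ \sup_{t\ge\varepsilon}\frac{\mathbb P(s(z)\le t)}{t}\Big\}.$$
This resembles the disagreement coefficient [8], but it involves only single clusters and does not refer to a target. We have $1\le\kappa(\varepsilon)\le1/\varepsilon$, and $\kappa(\varepsilon/c)\le c\,\kappa(\varepsilon)$ for $c\ge1$. Every hierarchy has overlap 1.

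Our sampler trusts a reference clustering by default. When it discovers a mistake of the reference, it raises the query rate inside all candidate clusters containing that pair. At other times the rates decay.

**MDS (Mistake-Driven Sampling):** One *stage* takes a reference $\mathcal C_0$ and parameters $\varepsilon,\delta\in(0,1)$. Let $\mathcal N$ be a maximal subfamily of $\{S\in\mathcal S:\mu(S)\ge\varepsilon\}$ in which distinct members satisfy $\mu(S\triangle S')>\varepsilon$. Set
$$m=\Big\lceil\varepsilon^{-2}\ln\frac{3(|\mathcal N|+1)}{\varepsilon^2\delta}\Big\rceil,\qquad \ell=m\varepsilon^2,\qquad \eta_S=\frac{\varepsilon}{\mu(S)}.$$
Each $S\in\mathcal N$ has a weight $\beta_S$, initially $e^{-\ell}$. Round $i=1,\dots,m$ is as follows.

1. Receive $z_i$, and let $\mathcal A_i=\{S\in\mathcal N:z_i\in S^{(2)}\}$. Skip the round if $\mathcal A_i$ is empty.
2. Put $a_i=\max_{S\in\mathcal A_i}\eta_S$, $b_i=\sum_{S\in\mathcal A_i}\beta_S$, and $p_i=\min\{1,\max\{a_i,b_i\}\}$.
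3. Query with probability $p_i$, and let $Q_i$ indicate a query. Set
$$\widehat\sigma_i=\sigma_{\mathcal C_0}(z_i)+\frac{Q_i}{p_i}\big(\sigma(z_i)-\sigma_{\mathcal C_0}(z_i)\big).$$
4. Let $\xi_i=1$ if $Q_i=1$, $p_i<1$ and $\sigma(z_i)\ne\sigma_{\mathcal C_0}(z_i)$. Otherwise let $\xi_i=0$. For every $S\in\mathcal A_i$, update
$$\beta_S\leftarrow\beta_S\Big(1+\frac{\eta_S^2}{2}\Big(\frac{\xi_i}{p_i^2}-1\Big)\Big).$$

For $S\in\mathcal N$, let $\widehat G(S)=\frac1m\sum_{i:\,z_i\in S^{(2)}}\widehat\sigma_i$. Singletons and clusters of mass below $\varepsilon$ receive score zero. Any other $S\in\mathcal S$ receives score $\widehat G(S')$, where $S'\in\mathcal N$ satisfies $\mu(S\triangle S')\le\varepsilon$. The stage returns a member of $\mathcal H$ of largest total score.

For target parameters $(\varepsilon,\delta)$, MDS runs stages with parameters $(2^{-j},2^{-j}\delta)$, for $j=1,\dots,\lceil\log_2(120/\varepsilon)\rceil$. The first reference is arbitrary, and each output is the next reference. The following two theorems are proved in Appendix B.

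**Theorem 2.** *Let $\ell_*=d\log(1/\varepsilon)+\log(1/\delta)$. For every $\mathcal H$ and $\Sigma$, MDS has excess risk at most $\varepsilon$ with probability at least $1-\delta$. It sees $O(\ell_*/\varepsilon^2)$ pairs, and its expected number of queries is*
$$O\Big(\ell_*\Big(\frac{\nu}{\varepsilon^2}+\frac{\kappa(\varepsilon)\log(1/\varepsilon)}{\varepsilon}\Big)\Big).$$
*In particular, a passive learner attains the same risk with $O(\ell_*/\varepsilon^2)$ labels.*

For instance, the leaves of an axis-parallel decision tree in $\mathbb R^p$ are boxes, which have VC dimension $2p$. Hence $\widetilde O(p/\varepsilon^2)$ labeled pairs suffice to compete with decision-tree clusterings of every size.

**Theorem 3.** *Let $d\ge2$, $2\le\kappa\le1/\varepsilon$ and $\nu\ge3\varepsilon$. An active learner that is $(\varepsilon,\nu)$-accurate whenever $\mathcal S$ has VC dimension at most $d$ and overlap $\kappa(\varepsilon)\le\kappa$ has worst-case cost $\Omega(d\nu/\varepsilon^2+d\kappa/\varepsilon)$.*

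**Remark 1.** MDS maximizes an additive score over $\mathcal H$ only $O(\log(1/\varepsilon))$ times. Its remaining work is polynomial in $n$, $|\mathcal S|$, $1/\varepsilon$ and $\log(1/\delta)$. For general classes the maximization itself may be intractable.

## 5 Which cluster shapes benefit from active learning

A *cluster model* is a collection of finite set systems $(L,\mathcal S)$ closed under three operations:

- deleting members of $\mathcal S$;
- deleting or duplicating items, that is, passing to $(L',\{f^{-1}(S):S\in\mathcal S\})$ for a map $f:L'\to L$;
- taking disjoint unions.

Laminar families form a model. So do the systems whose items are points and whose clusters are cut out by a translation-invariant family of bounded shapes. The class attached to a system consists of all clusterings whose non-singleton clusters lie in $\mathcal S$.

The VC dimension $d$ of a model is the supremum over its systems. The *Delaunay graph* of a system has the two-element members of $\mathcal S$ as its edges. For discs, this is the usual notion. Let $\mathrm{Del}(N)$ be the largest number of such edges in a system of the model with at most $N$ items.

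Let $\Lambda_{\rm act}(\varepsilon,\nu)$ be the least worst-case cost of an active learner that is $(\varepsilon,\nu)$-accurate on all systems of the model. Define $\Lambda_{\rm pass}$ likewise as the least passive sample size. The next theorem is proved in Appendix C.

**Theorem 4.** *Consider any cluster model with $2\le d<\infty$, and write $l=\log(1/\varepsilon)$. For every $\nu$, including $\nu=0$,*
$$\Omega\Big(\frac d{\varepsilon^2}\Big)\le\Lambda_{\rm pass}(\varepsilon,\nu)\le O\Big(\frac{d\,l}{\varepsilon^2}\Big),$$
$$\Omega\Big(\frac{d\nu}{\varepsilon^2}+\frac d\varepsilon+\frac{\mathrm{Del}(1/\varepsilon)}{l}\Big)\le\Lambda_{\rm act}(\varepsilon,\nu)\le O\Big(\frac{d\nu\,l}{\varepsilon^2}+d\,\mathrm{Del}(1/\varepsilon)\,l^2\Big).$$
*If $d=\infty$, both complexities are infinite.*

Thus, without noise, interaction gives a polynomial saving exactly when $\mathrm{Del}(N)=O(N^{2-c})$ for some $c>0$. Some examples follow, with logarithms omitted in the last column.

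| Clusters | $d$ | Order of $\mathrm{Del}(N)$ | $\Lambda_{\rm act}$ |
|---|---|---|---|
| Nodes of one hierarchy | 2 | $N$ | $\nu/\varepsilon^2+1/\varepsilon$ |
| Nodes of $r\ge2$ hierarchies, freely mixed | $\Theta(\log r)$ | $N\min\{r,N\}$ | $\nu/\varepsilon^2+\min\{r,1/\varepsilon\}/\varepsilon$ |
| Discs in the plane | 3 | $N$ | $\nu/\varepsilon^2+1/\varepsilon$ |
| Model generated by edge sets of $C_4$-free graphs | 2 | $N^{3/2}$ | $\nu/\varepsilon^2+\varepsilon^{-3/2}$ |
| Axis-parallel rectangles | 4 | $N^2$ | $1/\varepsilon^2$ |

In the first two rows, the Delaunay graphs are the matchings and the unions of $r$ matchings. The third row uses planarity, and the fourth uses the classical extremal number of $C_4$. In both, duplicated items add at most a matching. For the last row, take the points $(i,-i)$ and $(k+j,k-j)$, for $1\le i,j\le k$. One point of each kind spans a rectangle containing no other point.

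**Open questions.** For a fixed model, Theorem 4 is tight up to logarithms. When $d$ grows, a factor $d$ separates the two Delaunay terms, and we do not know a parameter that closes this gap for every model. We have not optimized constants or tested the algorithms experimentally.

## A Missing material from Section 3

### A.1 Analysis of Refine

In this subsection, internal nodes may have any number of children, at least two.

**Lemma 1.** *Refine makes at most $48q$ queries in expectation.*

*Proof.* We show that $\sum_{v:\,t(v)\le\tau}w_v\le6\tau$ for all $\tau>0$. Consider only nodes of thickness at most $\tau$.

Those of type (a) for a given $A$ form a chain. If $v$ is the largest, their sets $Z$ lie in $v^2\setminus A^2$, which has mass at most $3\tau\mu(A)$.

Those of type (b) for $A$ also form a chain. If $v$ is the smallest and $v'$ is its child close to $A$, their sets $Z$ lie in $A^2\setminus(v')^2$, which has mass at most $2\tau\mu(A)$.

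The maximal nodes of type (c) are disjoint and have mass at most $\tau$. So type (c) contributes at most $\tau$. Summing over $A$ proves the claim.

Since $\lambda$ is decreasing, integration by parts gives $\sum_vw_v\lambda(t(v))\le6\int_0^\infty\lambda(t)\,dt=48q$. $\square$

Write $X(S)=\sum_{v\subseteq S}(\widehat g_v-g_v)$ and $X(\mathcal C)=\sum_{S\in\mathcal C}X(S)$. Let $\mathrm{dist}(\mathcal C,\mathcal C')=\mathbb P(\sigma_{\mathcal C}(z)\ne\sigma_{\mathcal C'}(z))$, and put $\alpha=(q\rho)^{-1/2}$.

**Lemma 2.** *If $q\rho\ge1$, there is a random variable $W\ge0$ with $\mathbb EW=O(\alpha\rho)$ such that every cut $\mathcal C$ satisfies*
$$|X(\mathcal C)-X(\mathcal C_0)|\le8\alpha\,\mathrm{dist}(\mathcal C,\mathcal C_0)+2W.$$

*Proof.* We bound the errors along each leaf-to-root path and then average over leaves. This avoids a union bound over cuts.

*Moments.* The variables $\widehat g_v-g_v$ are independent and centered. Their second and fourth cumulants are $w_v/\lambda(t(v))$ and $w_v/\lambda(t(v))^3$. Let $Y$ be their sum over a set of nodes that have thickness at most $\tau$ and total weight $\sum w_v\le4p^2$, where $p\ge\tau/2$. Then
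$$\mathbb E(Y/p)^2\le\frac4{\lambda(\tau)},\qquad \mathbb E(Y/p)^4\le\frac{48}{\lambda(\tau)^2}+\frac{16}{\tau^2\lambda(\tau)^3}.\tag{2}$$
For $\tau\ge\rho$ we have $\tau^2\lambda(\tau)=q\rho(\tau/\rho)^{3/4}\ge1$. The fourth moment is then at most $64/\lambda(\tau)^2$.

*One path.* Fix an item $x$, its cluster $A\in\mathcal C_0$, and a scale $\tau\in\{2^j\rho:j\in\mathbb Z\}$. Let $M_x(\tau)$ be the largest of the following numbers, or zero if there are none:

1. $|X(S)|/\mu(S)$, for nodes $S\ni x$ with $\tau/2<\mu(S)\le\tau$;
2. $|X(S)-X(A)|/\mu(A)$, for $S\supsetneq A$ close to $A$ with $\tau/2<\mu(S)-\mu(A)\le\tau$;
3. $|X(S)-X(A)|/\mu(A)$, for $S\subsetneq A$ close to $A$ with $\tau/2<\mu(A)-\mu(S)\le\tau$.

In each case the nodes $S$ form a chain. The numerators are therefore absolute values of partial sums of independent centered variables.

We check that (2) applies to the longest sum. In case 1, take $p=\tau/2$ and use $t(v)\le\mu(v)$. In cases 2 and 3, take $p=\mu(A)>\tau/2$. The total weight is at most $4p^2$. Let $S_-\subsetneq S_+$ be the two sets $S$ and $A$. A node in the sum either lies in $S_+\setminus S_-$, and so has mass at most $\tau$, or strictly contains $S_-$. In the latter event it has type (a) or (b), with thickness at most $\mu(S_+)-\mu(S_-)\le\tau$.

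Now $1/\lambda(\tau)$ equals $\alpha^2\rho^2(\tau/\rho)^{3/4}$ for $\tau\le\rho$, and $\alpha^2\rho^2(\tau/\rho)^{5/4}$ for $\tau>\rho$. Doob's maximal inequalities in $L^2$ and $L^4$ give
$$
\mathbb E(M_x(\tau)-\alpha\tau)_+\le\begin{cases}
\mathbb EM_x(\tau)=O\big(\alpha\rho\,(\tau/\rho)^{3/8}\big)&\text{if }\tau\le\rho,\\[2pt]
\mathbb EM_x(\tau)^4/(\alpha\tau)^3=O\big(\alpha\rho\,(\rho/\tau)^{1/2}\big)&\text{if }\tau>\rho.
\end{cases}
$$
Both bounds are summable over the scales. Put $W_x=\sum_\tau(M_x(\tau)-\alpha\tau)_+$ and $W=\frac1n\sum_xW_x$. Then $\mathbb EW=O(\alpha\rho)$.

*All cuts.* Fix $\mathcal C$. Let $\Delta(x)$ be the absolute difference between the masses of the clusters of $x$ in $\mathcal C$ and in $\mathcal C_0$. These two clusters are nested, so $\mathrm{dist}(\mathcal C,\mathcal C_0)=\frac1n\sum_x\Delta(x)$.

Match $S\in\mathcal C$ with $A\in\mathcal C_0$ if they are close. A cluster has at most one partner, because a partner contains more than half of it.

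If a cluster $S$ of either cut is unmatched, then $\Delta(x)\ge\mu(S)/2$ for all $x\in S$. Case 1 gives $|X(S)|/\mu(S)\le2\alpha\mu(S)+W_x$ for each such $x$. Averaging,
$$|X(S)|\le\frac1n\sum_{x\in S}\big(4\alpha\Delta(x)+W_x\big).$$
If $S$ and $A$ are matched, then $\mu(A)\le2\mu(S\cap A)$, and cases 2 and 3 give
$$|X(S)-X(A)|\le\frac2n\sum_{x\in S\cap A}\big(2\alpha\Delta(x)+W_x\big).$$
Each item is charged either by one matched pair alone or by at most two unmatched clusters. Summing proves the lemma. $\square$

**Lemma 3.** *There is an absolute constant $B\ge4$ with the following property. If $q\rho\ge256$ and $r=\mathrm{err}(\mathcal C_0)$, the expected excess risk of Refine is at most $B(r+\rho)/\sqrt{q\rho}$.*

*Proof.* We argue as in [1]. Let $\mathcal C^*$ be a best cut. By (1), the choice of $\widehat{\mathcal C}$, Lemma 2 and the triangle inequality,
$$\mathrm{err}(\widehat{\mathcal C})-\nu\le X(\widehat{\mathcal C})-X(\mathcal C^*)\le8\alpha\big(\mathrm{err}(\widehat{\mathcal C})+\nu+2r\big)+4W.$$
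Since $\alpha\le1/16$ and $\nu\le r$, this gives $\mathrm{err}(\widehat{\mathcal C})-\nu\le64\alpha r+8W$. Take expectations. $\square$

### A.2 Proof of the upper bound in Theorem 1

*Coarsening.* Put $\phi(v)=\lfloor q\mu(v)\rfloor$. Starting at a node $S$, move to a child with the same value of $\phi$ for as long as possible. This ends at a retained node $S'$ with $\mu(S)-\mu(S')<1/q$. Replacing $S$ by $S'$ and singletons loses at most $2\mu(S)/q$ in gain. So the best error on the coarsened tree is $\nu'\le\nu+2/q$. All its cuts are cuts of the original tree.

*Risk.* Let $r_j=\mathbb E\,\mathrm{err}(\mathcal C_j)$. Lemma 3 gives $r_j\le\nu'+(r_{j-1}+2^{-j})/4$. By induction $r_j\le\frac43\nu'+2^{-j}$, so $r_J=O(\nu+1/q)$.

Condition on $\mathcal C_J$, and call its error $r$. Then $F$ is binomial, with $\mathbb EF=qr$ and $r\,\mathbb E[1/(F+1)]\le1/q$. By Lemma 3 and Jensen's inequality, the last call has expected error at most
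$$\nu'+\frac B{16}\,\mathbb E\Big[\frac r{\sqrt{F+1}}+\frac{\sqrt{F+1}}q\Big]\le\nu'+\frac B{16}\Big(2\sqrt{\frac rq}+\frac1q\Big).$$
Averaging over $\mathcal C_J$ proves the risk bound. The budgets in step 2 form a geometric series, so Lemma 1 gives $O(q)$ expected queries.

*Running time.* We count arithmetic operations and uniform random draws at unit cost. In the subtree of $v$, the test on $\phi$ retains no internal node if $\phi(v)=0$, and at most $2\phi(v)-1$ otherwise. This follows by induction. If at least two children have positive $\phi$, use $\sum_{v'}\phi(v')\le\phi(v)$. If just one does, $v$ is retained only when $\phi$ increases. If none does, at most $v$ itself is retained. The coarsened tree therefore has at most $2q$ internal nodes, and it is built in time $O(n)$.

Order the items so that each node is an interval and its leaf children are consecutive. Store a cut by its internal nodes. All thicknesses are found by one top-down and one bottom-up pass, and the best cut by dynamic programming. This takes time $O(q)$ in each of the $O(\log q)$ calls.

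To sample from $Z_v$, choose the first item with probability proportional to its number of partners. That number is constant on each internal child and on the block of leaf children, so a binary search suffices. The second item is uniform on a difference of two intervals. Evaluating a cut on a pair is also a binary search. Each query thus takes time $O(\log q)$, and Poisson variables are generated in expected time linear in one plus their mean. $\square$

### A.3 Proof of the lower bound in Theorem 1

We give a construction that is reused later. Fix $d\ge2$ and put $d'=d-1$. An *anchor system* has $k$ disjoint blocks. Each block consists of an *anchor* of $d'u$ items and $d'$ *groups* of $u$ items, so $n=2kd'u$. A cluster is an anchor together with any set of groups from its block.

This family has VC dimension at most $d$. Its overlap is at most 2, because every cluster has mass at least $1/(2k)$ and the pairs within blocks have mass $1/k$.

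**Lemma 4.** *An algorithm that is $(\varepsilon,\nu)$-accurate on all anchor systems with parameter $d$ has worst-case cost $\Omega(d\nu/\varepsilon^2+d/\varepsilon)$. If it is passive, it needs $\Omega(d/\varepsilon^2)$ labels.*

*Proof.* Give each group $c$ an independent uniform sign $\omega_c$. Let $\mathcal C_\omega$ join each anchor to its positive groups and leave all other items as singletons. The *cell* of $c$ consists of the ordered pairs between $c$ and its anchor. There are $kd'$ cells, each of mass $1/(2k^2d')$.

*Without noise.* Take $u=1$, $k=\lfloor1/(16\varepsilon)\rfloor$ and $\sigma=\sigma_{\mathcal C_\omega}$. Let $q'$ be the expected number of queries within blocks. Each involves at most two groups. If none involves $c$, flipping $\omega_c$ leaves the run unchanged. On that event, the output errs on each pair of the cell with probability $1/2$. Hence
$$\mathbb E\,\mathrm{err}(\widehat{\mathcal C})\ge\frac{kd'-2q'}{4k^2d'}.$$
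If $q'\le kd'/4$, this is at least $1/(8k)\ge2\varepsilon$. So $q'>kd'/4=\Omega(d/\varepsilon)$. A passive sample of size $m$ has $q'\le m/k$, which gives $m=\Omega(d/\varepsilon^2)$.

*With noise.* By the first part we may assume $\nu\ge64\varepsilon$. Take $k=\lceil1/\nu\rceil$ and $\gamma=16k\varepsilon\le1/2$. Label pairs across blocks $-1$ and pairs within an anchor $+1$. Label the remaining unordered pairs of distinct items independently, with mean $\gamma\omega_c$ in cell $c$ and mean zero elsewhere. Always $\mathrm{err}(\mathcal C_\omega)\le1/k\le\nu$.

Suppose the cost is $q\le kd'/(6\gamma^2)$. We may assume that no pair is queried twice. Let $q_c$ count the queries in cell $c$. By the chain rule, the Kullback–Leibler divergence between the transcript under $\omega$ and the transcript with $\omega_c$ flipped is
$$\mathbb E_\omega[q_c]\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2\,\mathbb E_\omega[q_c].$$
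By the inequalities of Pinsker and Jensen, their total variation distance, averaged over $\omega$ and $c$, is at most $\sqrt{3\gamma^2q/(2kd')}\le1/2$. So the output disagrees with $\mathcal C_\omega$ on at least a quarter of the cell pairs in expectation.

Now resample the labels of the queried pairs. This changes the error of each of $\widehat{\mathcal C}$ and $\mathcal C_\omega$ by at most $2q/n^2$ in expectation. Given $\omega$, the new matrix is independent of the output. Moreover, $\mathcal C_\omega$ predicts a most likely label on every pair, and each disagreement in a cell costs $\gamma$. Therefore
$$\mathbb E\big[\mathrm{err}(\widehat{\mathcal C})-\mathrm{err}(\mathcal C_\omega)\big]\ge\frac{\gamma}{8k}-\frac{4q}{n^2}=2\varepsilon-\frac{4q}{n^2}.$$
For large $u$ this exceeds $\varepsilon$, a contradiction. Thus $q>d'/(1536k\varepsilon^2)=\Omega(d\nu/\varepsilon^2)$. $\square$

For $d=2$ an anchor system is laminar. It extends to a binary tree in which every $\mathcal C_\omega$ is a cut. The proof compares the output only with $\mathcal C_\omega$, so it also proves the lower bound in Theorem 1.

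## B Missing material from Section 4

### B.1 Proof of Theorem 2

The next two lemmas concern one stage, with its own parameters $\varepsilon$ and $\delta$. Note that $\ell\ge1$, and that $\varepsilon\le\eta_S\le p_i$ whenever $S\in\mathcal A_i$. Every update therefore multiplies $\beta_S$ by a number in $[1/2,3/2]$.

**Lemma 5.** *The expected number of queries in a stage is at most*
$$1+m\,\mathrm{err}(\mathcal C_0)+m\varepsilon\big(1+\kappa(\varepsilon)\ln(1/\varepsilon)\big).$$

*Proof.* Set $a_i=b_i=0$ in skipped rounds. The query probability is at most $a_i+b_i$. Since $a_i\le\varepsilon/\max\{\varepsilon,s(z_i)\}$,
$$\mathbb Ea_i\le\varepsilon\int_\varepsilon^\infty\frac{\mathbb P(s(z)\le t)}{t^2}\,dt\le\varepsilon\big(1+\kappa(\varepsilon)\ln(1/\varepsilon)\big).$$

For $b_i$, use the potential $\Phi=\sum_{S\in\mathcal N}2\beta_S/\eta_S^2$. It is nonnegative, and initially at most $2|\mathcal N|e^{-\ell}/\varepsilon^2\le1$. A round that is not skipped changes it by $b_i(\xi_i/p_i^2-1)$. If $p_i<1$, then $b_i\le p_i$. So, given the past and $z_i$, the expected change is at most
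$$\mathbf 1\{\sigma(z_i)\ne\sigma_{\mathcal C_0}(z_i)\}-b_i.$$
Summing gives $\mathbb E\sum_ib_i\le1+m\,\mathrm{err}(\mathcal C_0)$. $\square$

**Lemma 6.** *For any reference $\mathcal C_0$, the output of a stage has excess risk at most $120\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Fix $S\in\mathcal N$ and write $\eta=\eta_S$. Let $I=\{i:z_i\in S^{(2)}\}$ and $V=\sum_{i\in I}\xi_i/p_i^2$.

The weight $\beta_S$ increases only when $p_i<1$, and then $\beta_S\le b_i<1$ before the update. So $\beta_S\le3/2$ at all times. For $0\le y\le1/2$ we have $\ln(1-y)\ge-2y$ and $\ln(1+y)\ge y/2$. Each update thus adds at least $\eta^2\xi_i/(4p_i^2)-\eta^2$ to $\ln\beta_S$. Summing over $I$,
$$\eta^2V\le8\ell+4\eta^2|I|.\tag{3}$$
Also,
$$\mathbb Ee^{\eta^2|I|}\le\exp\big((e-1)m\eta^2\mu(S)^2\big)=e^{(e-1)\ell}.$$
With probability at least $1-e^{-\ell}$, we therefore have $\eta^2|I|\le3\ell$. By (3), we then have $\eta^2V\le20\ell$.

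Put $Y_i=\eta\widehat\sigma_i/4$ for $i\in I$, and $Y_i=0$ otherwise. We have $|\widehat\sigma_i|=1$ if $\xi_i=0$, and $|\widehat\sigma_i|\le2/p_i$ if $\xi_i=1$. Hence $|Y_i|\le1/2$, and on the preceding event
$$\sum_iY_i^2\le\frac{\eta^2(|I|+4V)}{16}\le6\ell.$$

Given the earlier rounds, $Y_i$ has mean $\eta G(S)/4$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, both processes
$$\exp\Big(\pm\sum_{i\le j}\big(Y_i-\eta G(S)/4\big)-\sum_{i\le j}Y_i^2\Big)$$
are supermartingales in $j$. By Markov's inequality, with probability at least $1-3e^{-\ell}$ in all, we get $\frac{m\eta}4|\widehat G(S)-G(S)|\le7\ell$. That is,
$$|\widehat G(S)-G(S)|\le28\varepsilon\mu(S).$$
By the choice of $\ell$, this holds throughout $\mathcal N$ with probability at least $1-\delta$.

Suppose it does. If $S$ takes its score from $S'\in\mathcal N$, then $\mu(S')\le2\mu(S)$ and
$$|G(S)-G(S')|\le2\mu(S\triangle S')\max\{\mu(S),\mu(S')\}\le4\varepsilon\mu(S).$$
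So the score of $S$ is within $60\varepsilon\mu(S)$ of $G(S)$. The same holds for singletons, whose gain is zero, and for clusters of mass below $\varepsilon$, by (1). The masses of the clusters in a partition sum to one. Every total score is therefore within $60\varepsilon$ of the total gain, and (1) finishes the proof. $\square$

*Proof of Theorem 2.* We use Haussler's packing theorem [11]: a family of VC dimension at most $d$ whose members are pairwise more than $\varepsilon$ apart in measure has at most $e(d+1)(2e/\varepsilon)^d$ members. With $\varepsilon_j=2^{-j}$, stage $j$ therefore has $O(\ell_*/\varepsilon_j^2)$ rounds.

Lemma 6, applied to the last stage, gives the risk bound. It also shows that the output of stage $j$ has expected error at most $\nu+121\varepsilon_j$. This is trivially true for $j=0$ as well. Since $\varepsilon_j\ge\varepsilon/240$, we have $\kappa(\varepsilon_j)\le240\kappa(\varepsilon)$. By Lemma 5, stage $j$ makes
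$$O\Big(\ell_*\Big(\frac\nu{\varepsilon_j^2}+\frac{\kappa(\varepsilon)\log(1/\varepsilon)}{\varepsilon_j}\Big)\Big)$$
queries in expectation. Summing the geometric series proves the theorem. A passive learner can simulate MDS by ignoring the labels it does not request. $\square$

### B.2 Proof of Theorem 3

**Lemma 7.** *Let a graph have edge set $E$ and maximum degree at most $h$, where $h\ge1$. There is a random matching $\mathcal M$ with the following property. Any algorithm that asks at most $|E|/6$ questions "is this edge in $\mathcal M$?" in expectation misclassifies at least $|E|/(16h)$ edges in expectation.*

*Proof.* Mark each edge independently with probability $\pi=1/(4h)$. Let $\mathcal M$ consist of the marked edges adjacent to no other marked edge. Then $\mathbb E|\mathcal M|\ge\pi|E|(1-2h\pi)=\pi|E|/2$.

When an edge with an unexposed mark is queried, expose its mark. If it is marked, expose those of all adjacent edges too. The exposed marks determine every answer, because an edge first exposed as a neighbor of a marked edge is not in $\mathcal M$.

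Each query exposes at most $1+2h\pi=3/2$ new edges in conditional expectation, and each new edge is marked with probability $\pi$. So at most $\pi|E|/4$ marked edges are exposed in expectation. At least $\pi|E|/4$ edges of $\mathcal M$ thus remain unexposed in expectation.

Given the final record, an unexposed edge belongs to $\mathcal M$ with some probability at most $\pi\le1/2$. Any prediction for it is wrong with at least that probability. Summing over edges proves the lemma. $\square$

*Proof of Theorem 3.* By Lemma 4, it remains to prove $\Omega(d\kappa/\varepsilon)$ when $\kappa\ge600$. Put $d'=d-1$, $h=\lfloor\kappa/600\rfloor$ and $k=\lfloor1/(300h\varepsilon)\rfloor$. Then $1/(600\varepsilon)\le kh\le1/(300\varepsilon)$.

Take $k$ blocks. Each has $h$ anchors of $16d'$ items, and $h$ *light* items in each of $d'$ colors. Thus $n=17khd'$. A cluster is one anchor with at most $d'$ light items of its block. A shattered set contains at most one anchor item and $d'$ light items, so the VC dimension is at most $d$. The overlap is at most $1/(k\varepsilon)\le\kappa$.

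For each block and color, take a separate copy of $K_{h,h}$ between the anchors and the light items of that color. Draw $\mathcal M$ on the disjoint union of these graphs as in Lemma 7. Label a pair of distinct items $+1$ if it lies within an anchor, or if it joins a light item to its matched anchor. Label all other such pairs $-1$.

Joining each light item to its matched anchor errs only on pairs of light items. The best error is therefore at most
$$\nu_0=\frac{khd'^2}{n^2}=\frac1{289kh}\in(\varepsilon,3\varepsilon].$$

Each query amounts to at most one question about $\mathcal M$. Each edge represents $32d'$ ordered pairs, and we predict the edge by the learner's output on a random one of them. If the cost is at most $kd'h^2/6$, Lemma 7 shows that the expected error is at least
$$\frac{32d'}{n^2}\cdot\frac{kd'h}{16}=2\nu_0.$$
The expected excess risk then exceeds $\varepsilon$. So the cost is greater than $kd'h^2/6=\Omega(d\kappa/\varepsilon)$. $\square$

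## C Missing material from Section 5

**Lemma 8.** *Every system in a model with $d\ge2$ satisfies $\kappa(\varepsilon)\le33\,\varepsilon\,\mathrm{Del}(1/\varepsilon)$.*

*Proof.* Write $R=\varepsilon\,\mathrm{Del}(1/\varepsilon)$. Taking disjoint copies shows that $\mathrm{Del}(k)\le2kR$ for every integer $k\le1/\varepsilon$. Since $\mathrm{Del}(2)=1$, we have $R\ge1/4$. It therefore suffices to bound $\mathbb P(s(z)\le t)/t$ for $\varepsilon\le t\le1/2$.

We use the sampling argument of [4]. Draw $k=\lfloor1/t\rfloor$ independent uniform items, and consider the induced system on $\{1,\dots,k\}$. It belongs to the model. Two indices form a Delaunay edge if some cluster contains their items and none of the other $k-2$ draws. This has probability at least
$$\mathbb P(s(z)\le t)\,(1-1/k)^{k-2}\ge\mathbb P(s(z)\le t)/e.$$
Comparing the expected number of edges with $\mathrm{Del}(k)$ gives
$$\mathbb P(s(z)\le t)\le\frac{e\,\mathrm{Del}(k)}{\binom k2}\le\frac{4eR}{k-1}\le12eRt\le33Rt.\qquad\square$$

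**Lemma 9.** *Suppose a graph has at most $N$ vertices and $aN>0$ edges. For some integer $h\ge a/(2\log_2N)$, it has a subgraph on a nonempty vertex set $U$ with maximum degree at most $h$ and at least $h|U|/4$ edges.*

*Proof.* This is Pyber's argument [15]. Take a bipartite subgraph with at least half the edges, and repeatedly delete vertices of degree below $a/2$. A nonempty graph remains. Let $A$ be its larger side, and write $\Gamma(\cdot)$ for neighborhoods.

Choose a minimal nonempty $A'\subseteq A$ with $|\Gamma(A')|\le|A'|$. Minimality and the absence of isolated vertices in $A$ give equality, as well as Hall's condition. So $A'$ has a perfect matching to $\Gamma(A')$. Remove this matching, restrict the graph to $A'\cup\Gamma(A')$, and repeat with $A'$ in place of $A$.

Degrees on this side fall by exactly one at each step. We obtain $\lceil a/2\rceil$ edge-disjoint matchings with nested vertex sets. Their sizes lie in $[1,N/2]$, so some $h\ge a/(2\log_2N)$ of them have sizes within a factor of two. Their union is the required subgraph. $\square$

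*Proof of Theorem 4.* For the upper bounds, apply Theorem 2 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/2$. Then use $\kappa(\varepsilon/2)\le2\kappa(\varepsilon)$ and Lemma 8.

For the lower bounds, take a shattered set of size $d$, and keep only the traces containing one fixed point. Duplicating items and taking disjoint unions produces every anchor system with parameter $d$. Lemma 4 gives the passive bound and the first two terms of the active bound. If $d=\infty$, this argument applies to every finite value, so both complexities are infinite.

It remains to prove the Delaunay term. Let $N=\lfloor1/(64\varepsilon)\rfloor\ge2$. Apply Lemma 9 to a Delaunay graph with at most $N$ vertices and $\mathrm{Del}(N)$ edges. Restrict the system to $U$, keep only the edges of the subgraph as clusters, and take $\lfloor N/|U|\rfloor$ disjoint copies. The resulting system belongs to the model. It has $n\in[N/2,N]$ items, maximum degree at most $h$, and $|E|\ge hn/4$ edges.

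Let the ground truth be the clustering given by the matching of Lemma 7, so that the best error is zero. An algorithm of cost at most $|E|/6$ misclassifies at least $n/64$ edges in expectation. Its expected error is then at least $1/(32n)\ge2\varepsilon$. Hence
$$\Lambda_{\rm act}(\varepsilon,\nu)\ge\frac{|E|}6\ge\frac{hN}{48}\ge\frac{\mathrm{Del}(N)}{96\log_2N}.$$

Finally, consider a system with between $N$ and $1/\varepsilon$ items. Restricting it to $N$ random items preserves each Delaunay edge with probability at least $\varepsilon^2N(N-1)=\Omega(1)$. Therefore $\mathrm{Del}(N)=\Omega(\mathrm{Del}(1/\varepsilon))$, which completes the proof. $\square$
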